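# How smooth must a support curve be? Minimax rates in the model of Gijbels and Peng

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation, at a point, of the boundary $g$ of the support of a bivariate density that behaves like $a(x,y)\{g(x)-y\}^{\alpha(x)}$. The functions $a$ and $\alpha\ge1$ are unknown and Lipschitz, and at the point of interest $\alpha$ is at most a given $\alpha_0>1$. For $g$ of Hölder smoothness $s\in[1,2]$ we find the exact minimax rate, allowing a relative remainder of order $(g-y)^\beta$ with $\beta>1$. For $s<1$ and no remainder we find the minimax exponent. Gijbels and Peng arrived at the exponent $2/(4+\alpha_0)$ for $s=2$, and we show that it cannot be improved uniformly. However, much less smoothness often suffices. Without a remainder, it is the minimax exponent exactly for $s=2$ when $\alpha_0<2$, for $s\in[1,2]$ when $2\le\alpha_0<5$, and for $s\in[2/\alpha_0,2]$ when $\alpha_0\ge5$. The threshold 5 is caused by the sharpness $\alpha$ being unknown.

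*AMS subject classification.* Primary 62G05; secondary 62C20, 62G32.

*Key words.* Boundary, Endpoint estimation, Frontier function, Hölder smoothness, Minimax rate, Multi-stage procedure.

## 1 Introduction

In image analysis and in productivity analysis one observes points below an unknown curve and wishes to recover the curve. The difficulty of this task depends on the smoothness $s$ of the curve and on the power $\alpha$ with which the density of the points vanishes there.

Härdle, Park and Tsybakov (1995) obtained the $L_1$ minimax rate $n^{-s/\{1+(\alpha+1)s\}}$ under a lower bound on the density. The same exponent appears for the estimators of Hall and Van Keilegom (2009), Girard, Guillou and Stupfler (2014) and, adaptively, Jirak, Meister and Reiß (2014). For $\alpha>1$ an expansion of the density allows faster rates. Hall, Nussbaum and Stern (1997) apply a univariate endpoint estimator to the data in a thin strip, and prove optimality in a range of settings. Their paper and that of Gijbels and Peng (2000) are the closest to ours. In all this work the rate deteriorates as the curve becomes rougher.

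We adopt the setup of Gijbels and Peng. The observations $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d. with a density that vanishes above $y=g(x)$ and satisfies, just below it,

$$f(x,y)=a(x,y)\{g(x)-y\}^{\alpha(x)}\{1+\rho(x,y)\},\qquad \rho(x,y)=O(\{g(x)-y\}^\beta).\tag{1.1}$$

A distinctive feature of their model is that $a$ is Lipschitz in *both* variables and is kept separate from the remainder. Assuming that $g'$ is Lipschitz and $\beta=\infty$, they obtain for a Pickands-type estimator the rate $n^{-2/(4+\alpha)}$, apart from a term in the exponent proportional to a free tuning constant.

We ask how far the rate can be improved, and how far the assumption on $g$ can be weakened. We treat $\alpha>1$ and $s\le2$. The answers are exact rates for $s\ge1$, and exact exponents for $s<1$ and $\rho=0$. For $s=2$ the rate cannot be improved uniformly. But if $\alpha>2$ and $\rho=0$, the same rate is attainable when $g$ is only Lipschitz. For $\alpha=4$, the value in Model 4 of Gijbels and Peng, a Lipschitz curve can be estimated at the rate $n^{-1/4}$. The exponent of Härdle, Park and Tsybakov gives $n^{-1/6}$ here, and the usual balance of bias and variance in a single strip gives $n^{-2/9}$.

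The reason is, informally, as follows. Raising $g$ by $\delta$ over a width $w\le\delta^{1/2}$ changes $\log f$ at depth $t$ by about $\alpha\delta/t$. A Lipschitz factor can absorb this change only for $t\ge\delta/w$. The information left is of order $nw\delta^2(\delta/w)^{\alpha-1}$, which for $\alpha>2$ grows as $w$ shrinks. Narrow bumps are thus easier to detect than wide ones, and ruling them out by assumption brings no gain. A precursor is the remark of Hall and Van Keilegom (2009) that, when the error law does not depend on $x$, ordinary regression recovers the curve up to a constant. Here the error law does depend on $x$, and strips have to be compared at many scales.

Section 2 defines the classes of densities. Section 3 gives the results and proves the lower bounds. Section 4 constructs an estimator that attains the upper bounds. This estimator is a theoretical device, and it uses the constants defining the class.

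## 2 Definition of the classes

We estimate $g(0)$. Fix $0<s\le2$, $\alpha_0>1$, $1<\beta\le\infty$ and $L\ge4$, and write $\sigma=1/s$. Let $\mathcal F$ be the class of densities such that, for $|x|\le1$, $f(x,y)=0$ when $y>g(x)$, (1.1) holds when $0<g(x)-y\le1/2$, and the following condition is met.

**Condition B.**

B1. $|g|\le L$. If $s\le1$, then $|g(x)-g(x')|\le L|x-x'|^s$. If $s>1$, then $|g'|\le L$ and $|g'(x)-g'(x')|\le L|x-x'|^{s-1}$.

B2. $a:[-1,1]\times\mathbb R\to[1/L,L]$ is Lipschitz with constant $L$ in each variable.

B3. $\alpha\ge1$ is Lipschitz with constant $L$, and $\alpha(0)\le\alpha_0$.

B4. $|\rho(x,y)|\le L\{g(x)-y\}^\beta$.

The case $\beta=\infty$ means $\rho=0$. Terms of the form $t^\beta$ are then omitted, and $1/(1+\beta)=0$. We write $\mathcal F^\circ$ for the subclass with known sharpness $\alpha\equiv\alpha_0$.

A sequence $r_n$ is an *upper rate* over a class if some estimators $\hat g_n$ satisfy

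$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_f P\{|\hat g_n-g(0)|>Mr_n\}=0 .$$

It is a *lower rate* if, for some $c>0$,

$$\liminf_{n\to\infty}\inf_{\hat g_n}\sup_f P\{|\hat g_n-g(0)|\ge cr_n\}>0 .$$

A sequence with both properties is the *minimax rate*. The *minimax exponent* is the supremum of those $q$ for which $n^{-q}$ is an upper rate. Constants in $\lesssim$ and $O(\cdot)$ are uniform over the class, and sample sizes are assumed large.

## 3 Main results

### 3.1 Lipschitz or smoother boundary

**Theorem 3.1.** *Let $1\le s\le2$, $\alpha_0>1$ and $1<\beta\le\infty$. The minimax rate over both $\mathcal F$ and $\mathcal F^\circ$ is $r_n=\max(r_n',r_n'')$, where*

$$r_n'=\begin{cases}n^{-2/(4+\alpha_0)}&\text{if }\alpha_0>2\text{ or }s=2,\\ n^{-1/3}(\log n)^{2/3}&\text{if }\alpha_0=2\text{ and }s<2,\\ n^{-1/\{1+\alpha_0+(2-\alpha_0)\sigma\}}&\text{if }\alpha_0<2,\end{cases}$$

*and*

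$$r_n''=n^{-1/\{2+\sigma+(\alpha_0-1)/(1+\beta)\}}.$$

**Remark 1.** If $\beta=\infty$, then $r_n''\le r_n'$. For $\alpha_0>2$ a finite $\beta$ already gives the rate $n^{-2/(4+\alpha_0)}$, provided $\sigma+(\alpha_0-1)/(1+\beta)\le\alpha_0/2$. The term $r_n''$ is the familiar balance of smoothing bias, remainder bias and variance, as in Hall, Nussbaum and Stern (1997). We claim no novelty for this term, or for the order of the rate at $s=2$.

**Remark 2.** For $\alpha_0>3$, Remark 4 of Gijbels and Peng states an exponent that exceeds $2/(4+\alpha_0)$ by a multiple of their tuning constant. Theorem 3.1 shows that this gain cannot be uniform over $\mathcal F$.

**Proof of Theorem 3.1.** The upper bound is proved in Section 4. For lower bounds we use Le Cam's two-point method (Tsybakov, 2009, Chapter 2): if $f_0,f_1$ lie in the class and

$$D^2=\int(f_1^{1/2}-f_0^{1/2})^2=O(1/n),$$

then $|g_1(0)-g_0(0)|$ is a lower rate. The idea of hiding a perturbation away from the endpoint goes back at least to Hall and Welsh (1984).

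Put $z=1-y$. We specify densities on $\{|x|\le1,\ z\le1\}$, where their mass is at most $1/2+o(1)$. The remaining mass is spread uniformly on $[-1,1]\times[-2,-1]$. By the Cauchy–Schwarz inequality this changes $D^2$ by at most a constant factor. The factor $a$ is continued to $z>1$ as a constant in $z$. Let $\phi$ be smooth, with $0\le\phi\le1$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$. Let $c>0$ be small and let $\delta\to0$.

Take a set $W$ of widths in $[\delta^\sigma,\delta^{1/2}]$, consecutive widths having ratio 2. Define

$$d_w(x)=c\delta\phi(x/w),\qquad T_w=\delta/w,\qquad d=\sum_{w\in W}d_w,\qquad S=\sum_{w\in W}\frac{d_w(x)}{z\vee T_w},$$

$$f_0=\tfrac12z_+^{\alpha_0},\qquad f_1=\tfrac12(1+S)^{-\alpha_0}(z+d)_+^{\alpha_0}.\tag{3.1}$$

The boundary $g_1=1+d$ satisfies B1 because $\sum\delta w^{-s}\lesssim1$. We have $S\lesssim\delta^{1/2}$ and $|\partial_zS|\le c\sum w^2/\delta\lesssim c$. Also $|\partial_xS|\lesssim c$, since the functions $\phi'(x/w)$ have essentially disjoint supports. Hence $f_0,f_1\in\mathcal F^\circ$, with $\rho=0$, for every $s\in(0,2]$.

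For $z\ge0$ we have $f_1=\frac12(z+v)^{\alpha_0}$, where

$$0\le v=\frac{d-zS}{1+S}\le V:=\sum_w d_w\mathbf 1(z<T_w).$$

For $z<0$ we have $f_1\le(z+d)_+^{\alpha_0}$. Therefore

$$D^2\lesssim\int\!\!\int_0^1V^2\{z^{\alpha_0-2}+(z+V)^{\alpha_0-2}\}\,dz\,dx+\int d^{\alpha_0+1}dx.\tag{3.2}$$

For a single width $w$ this is $O\{w\delta^2(1\wedge T_w)^{\alpha_0-1}\}$. The choices $w=\delta^{1/2}$ and $w=\delta^\sigma$ give, respectively,

$$D^2\lesssim\delta^{2+\alpha_0/2}\qquad\text{and}\qquad D^2\lesssim\delta^{2+\sigma+(\alpha_0-1)(1-\sigma)_+}.\tag{3.3}$$

This proves the first and third cases of $r_n'$.

If $\alpha_0=2$ and $s<2$, let $W$ consist of all $2^{-j}\delta^{1/2}\ge\delta^\sigma$, $j\ge0$. Then $|W|\asymp\log(1/\delta)$, and (3.2) gives

$$D^2\lesssim\delta^2\sum_{w,w'}(w\wedge w')(T_w\wedge T_{w'})+\delta^3\sum_j2^{-j}(j+1)^3\lesssim\delta^3|W|.$$

With $\delta=(n\log n)^{-1/3}$, the separation $c\delta|W|$ is of order $r_n'$.

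Finally let $\beta<\infty$. Take the single width $w=\delta^\sigma$ and put $T=\delta^{1/(1+\beta)}$. In (3.1) use $S=d\,z_+^\beta/T^{1+\beta}$ for $z\le T$, and $S=d/z$ for $z>T$. Since $S\le cz_+^\beta$, the factor $(1+S)^{-\alpha_0}$ may serve as $1+\rho$. The bound (3.2) holds with $V=d\,\mathbf 1(z<T)$, so $D^2\lesssim w\delta^2T^{\alpha_0-1}$. This yields $r_n''$. □

### 3.2 Rougher boundary

For $s<1$ the unknown sharpness begins to matter. Define

$$\nu=\min\{1,(\alpha_0-3)_+/2\},\qquad A=\alpha_0+2-\nu,\qquad \chi=(1-\nu)(\sigma-1),\qquad\theta_*=\frac{A+\chi}{2A+\chi},$$

$$\kappa=\max\{2+\sigma,\ (4+\alpha_0)\theta_*\},\qquad\kappa^\circ=\max\{2+\sigma,\ 2+\alpha_0/2\}.$$

Note that $\theta_*>1/2$ if $\alpha_0<5$, and $\theta_*=1/2$ otherwise.

**Theorem 3.2.** *Let $0<s<1$, $\alpha_0>1$ and $\beta=\infty$.*

*(i) Over $\mathcal F$, $(n\log^2n)^{-1/\kappa}$ is a lower rate, and $n^{-1/\kappa'}$ is an upper rate for every $\kappa'>\kappa$.*

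*(ii) Over $\mathcal F^\circ$, $n^{-1/\kappa^\circ}$ is a lower rate, and $n^{-1/\kappa'}$ is an upper rate for every $\kappa'>\kappa^\circ$.*

The two theorems together give the following.

**Corollary 3.3.** *Let $\beta=\infty$. The set of $s\in(0,2]$ for which the minimax exponent equals $2/(4+\alpha_0)$ is as shown in the table. For all other $s\in(0,2]$ the exponent is strictly smaller.*

| | $1<\alpha_0<2$ | $2\le\alpha_0<5$ | $\alpha_0\ge5$ |
|---|---|---|---|
| unknown sharpness, $\mathcal F$ | $\{2\}$ | $[1,2]$ | $[2/\alpha_0,2]$ |
| known sharpness, $\mathcal F^\circ$ | $\{2\}$ | $[2/\alpha_0,2]$ | $[2/\alpha_0,2]$ |

**Remark 3.** For $2<\alpha_0<5$ and $2/\alpha_0\le s<1$, not knowing $\alpha$ costs a power of $n$. For example, if $\alpha_0=3$ and $s=2/3$, the exponent drops from $2/7$ to $3/11$. The least favourable curve has a narrow peak, whose height is confounded with the sharpness.

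**Proof of Theorem 3.2.** The upper bounds are proved in Section 4. The lower bound in (ii) follows from (3.3). For (i) it remains to show that $(n\log^2n)^{-1/\{(4+\alpha_0)\theta_*\}}$ is a lower rate when $\alpha_0<5$. The function

$$\Phi(\theta)=(2+\nu)\theta+(A+\chi)(1-\theta),\qquad\text{where }A+\chi=\alpha_0+1+(1-\nu)\sigma,\tag{3.4}$$

satisfies $\Phi(\theta_*)=(4+\alpha_0)\theta_*$.

Put $H=\delta^{\theta_*}$, $G=\delta^{1-\theta_*}$ and $w=G^\sigma$. Since $\theta_*>1/2$ and $\sigma A\ge A+\chi$, we have $w\le H\le G$. Let

$$\ell=H\log(1/H),\qquad T=G(H/w)^{1/2},\qquad p(x)=cG\phi(x/w),\qquad\eta(x)=cH\phi(x/\ell).$$

With $\alpha_1=\alpha_0-cH$, define

$$Q(v)=\alpha_1\log(1+\alpha_0v/\alpha_1)-\alpha_0\log(1+v),$$

$$b(x,z)=\eta(x)\log(z\vee H)-Q\Big(\frac{p(x)}{z\vee T}\Big),$$

$$f_0=\tfrac12(z+p)_+^{\alpha_0},\qquad f_1=\tfrac12e^{b}(z+\alpha_0p/\alpha_1)_+^{\alpha_0-\eta(x)}.$$

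We have $Q(0)=0$ and $|Q'(v)|\lesssim cHv$ on $[0,1]$. Hence $|b|\lesssim H\log(1/H)$ and

$$|\partial_xb|\lesssim c+\frac{cHG^2}{wT^2}\lesssim c,\qquad|\partial_zb|\lesssim c+\frac{cHG^2}{T^3}\lesssim c.$$

So both densities belong to $\mathcal F$, and $g_1(0)-g_0(0)=c^2HG/\alpha_1\asymp\delta$. We bound $D^2$ over three regions.

If $|x|\ge w$, then $f_1/f_0=\{(z\vee H)/z\}^{\eta(x)}$. The contribution is $O(\ell H^{\alpha_0+3})$.

If $|x|<w$, then $\eta(x)=cH$. For $z\ge G$ this gives

$$\log(f_1/f_0)=Q(p/z)-Q\{p/(z\vee T)\},$$

which is $O(HG^2/z^2)$ and vanishes for $z\ge T$. The contribution is at most a constant times

$$wH^2G^4\int_G^Tz^{\alpha_0-4}dz\lesssim wH^2G^{\alpha_0+1}(H/w)^\nu\log(1/\delta).$$

In the region $|x|<w$, $z<G$, all depths are $O(G)$. The shift of the boundary is $O(HG)$ and contributes $O\{w(HG)^2G^{\alpha_0-1}\}$. The factor $e^b$ and the change of exponent contribute $O\{wH^2G^{\alpha_0+1}\log^2(1/\delta)\}$.

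Altogether,

$$D^2\lesssim\{\delta^{(4+\alpha_0)\theta_*}+\delta^{\Phi(\theta_*)}\}\log^2(1/\delta).$$

The two exponents are equal, and the claim follows. □

## 4 Multi-stage estimation procedure

Each stage linearizes the model around a pilot density and corrects the pilot by a linear statistic computed from fresh data, as in Le Cam's one-step method. The statistic is obtained by convex duality, following Donoho (1994). The main work is Lemma 4.2, which compares vertical sections of the density.

Let $\delta=\delta_N$ denote $r_N$ in the setting of Theorem 3.1, and $N^{-1/\kappa'}$ in the setting of Theorem 3.2. In both cases $\log(1/\delta)\asymp\log N$ and

$$N\delta^{2+\alpha_0/2}\ge1,\qquad N\delta^{2+\sigma}\ge1.\tag{4.1}$$

Let $\gamma>0$ be a sufficiently small constant, depending on the class and on $\kappa'$. Put

$$\lambda=\delta^{-\gamma},\qquad\varepsilon=\lambda\delta,\qquad\zeta=\varepsilon^{1/2},\qquad t_*=\zeta^{(1+1/\alpha_0)/2},\qquad t_1=1/(8L).$$

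### 4.1 A single stage

**Proposition 4.1.** *Let $|x_1|\le1/\log N$, and let $\bar g$ be a fixed measurable function. From $2N$ observations one can construct $\hat g$ such that*

$$P\{|\hat g-g(x_1)|>M\delta\}\le C/M^2+o(1),$$

*uniformly in $x_1$, $\bar g$, $M>0$ and all $f$ in the class with $|\bar g-g|\le\varepsilon$ on $[x_1-\zeta,x_1+\zeta]$.*

**Proof.** Translate so that $x_1=0$. On the window $|x|\le\zeta$ we have $\alpha(x)\le\alpha_0+2L/\log N$. Hence $t^{\alpha(x)}\gtrsim t^{\alpha_0}$ for $1/N\le t\le1$.

*Step 1: the pilot density.* Write $\tau=\bar g(x)-y$. We use the two cells

$$B_1=\{|x|\le\zeta,\ \zeta<\tau\le2\zeta\},\qquad B_2=\{|x|\le\zeta,\ 2\zeta<\tau\le4\zeta\},$$

together with the small cells $\{x\in I,\ k\zeta<\tau\le(k+1)\zeta\}$, for integers $k$ with $t_*/2\le k\zeta\le2t_1$. Here $I$ runs through a partition of the window into intervals of length between $\zeta^{\sigma\vee1}$ and $2\zeta^{\sigma\vee1}$.

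The cells $B_1$ and $B_2$ have probability $\gtrsim\zeta^{2+\alpha_0}$. The small cells have probability $\gtrsim\zeta^{(\sigma\vee1)+(\alpha_0+3)/2}$. By (4.1), every cell $B$ therefore satisfies

$$N\zeta^2P(B)\gtrsim N\zeta^{\max(4+\alpha_0,\,4+2\sigma)}\ge\lambda^2.$$

Call a density in the class *admissible* if its boundary is within $\varepsilon$ of $\bar g$ on the window and, for every cell, the relative frequency among the first $N$ observations is within a factor $1\pm\zeta$ of the probability it assigns. There are polynomially many cells. So, by Chernoff's inequality, $f$ is admissible with probability tending to one. We work on this event.

Choose any admissible $\tilde f$, with components $\tilde g,\tilde a,\tilde\alpha$. (If there is none, set $\hat g=0$.) From now on write

$$t=\tilde g(x)-y,\qquad d=g-\tilde g,\qquad\eta=\alpha-\tilde\alpha.$$

On the window, $|d|\le2\varepsilon$. Integration along each vertical line gives $P(B_2)/P(B_1)=2^{\alpha(0)+1}\{1+O(\zeta)\}$, and likewise for $\tilde f$. Thus $|\eta|\lesssim\zeta$ on the window.

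For $\delta^{2/3}\le t\le3t_1$ we have $f/\tilde f=e^R\{1+O(t^\beta)\}$, where

$$R=\log(a/\tilde a)+\eta\log t+\alpha\log(1+d/t).$$

For two such points, with depths $t,t'$ and $m=t\wedge t'$,

$$|R(x,y)-R(x',y')|\lesssim|x-x'|\log N+|y-y'|+\zeta|\log(t/t')|+\varepsilon/m.\tag{4.2}$$

On a small cell, $R$ therefore oscillates by $O(\zeta\log N)$, while the $\tilde f$-weighted mean of $f/\tilde f$ is $1+O(\zeta)$. So $|R|\lesssim\zeta\log N+t^\beta$ for $t_*\le t\le t_1$. For smaller $t$, apply (4.2) with the point at depth $t_*$ on the same vertical line. On

$$\Omega=\{(x,y):\ |x|\le\zeta,\ \delta^{2/3}\le t\le t_1\}$$

we obtain

$$|R|\lesssim\Lambda(t)+t^\beta,\qquad\Lambda(t):=\zeta\log N+t_*\mathbf 1(t<t_*)+\varepsilon/t.\tag{4.3}$$

In particular $f\lesssim\tilde f$ on $\Omega$. The function $\Lambda$ is nonincreasing and, for small $\gamma$,

$$\Lambda(t)\lesssim\delta^{1/4}\quad(t\ge\delta^{2/3}),\qquad t\Lambda(t)\lesssim\lambda^{-2}\zeta\log N\quad(t\le\lambda^{-2}).\tag{4.4}$$

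*Step 2: linearization.* Put $\Delta=\tilde\alpha(0)d$. On $\Omega$ write $u=f/\tilde f-1$ as

$$u(x,y)=\Delta(x)/t+\eta(x)\log t+b(x,y).\tag{4.5}$$

Then

$$b=\log(a/\tilde a)+(e^R-1-R)+O\{\Lambda(t)\varepsilon/t+t^\beta\}.$$

An increment of $e^R-1-R$ is at most a constant times the increment of $R$ multiplied by the larger of the two values of $|R|$. By (4.2) and (4.3), the triple $(\Delta,\eta,b)$ has the following properties for a constant $C_1$.

K1. On the window, $\Delta/C_1$ satisfies B1, and $\eta$ is Lipschitz with constant $C_1$. For the class $\mathcal F^\circ$, $\eta=0$.

K2. The function $b$ is bounded and measurable, and on $\Omega$

$$|b(x,y)-b(x',y')|\le C_1\Big[|x-x'|+|y-y'|+(t\vee t')^\beta+\Lambda(m)\{\zeta|\log(t/t')|+\varepsilon/m\}\Big].$$

Let $\mathcal K$ be the set of all triples with these properties. It is convex and symmetric, and it is determined by $\tilde f$. To each triple we attach the function $u$ given by (4.5). Norms and inner products refer to $L^2(\Omega,\tilde f)$. The following lemma is proved in Section 4.2.

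**Lemma 4.2.** *There is a constant $C_2$ such that every triple in $\mathcal K$ with $\|u\|^2\le1/N$ satisfies $|\Delta(0)|\le C_2\delta$.*

*Step 3: the estimator.* Dividing a triple by $\max(1,N^{1/2}\|u\|)$ shows that

$$\Delta(0)\le C_2\delta(1+N^{1/2}\|u\|)\quad\text{on }\mathcal K.$$

With $\Psi=\{\psi:\|\psi\|\le C_2\delta N^{1/2}\}$, this reads

$$\sup_{\mathcal K}\min_{\psi\in\Psi}\{\Delta(0)-\langle\psi,u\rangle\}\le C_2\delta.$$

By the minimax theorem of Kneser (1952), supremum and minimum may be exchanged for a function on a product of convex sets that is affine in each argument, provided the set of minimization is compact and the function is continuous on it. This applies with the weak topology on $\Psi$. By symmetry, some $\psi\in\Psi$ satisfies

$$|\Delta(0)-\langle\psi,u\rangle|\le C_2\delta\quad\text{on all of }\mathcal K.$$

Extend $\psi$ by zero outside $\Omega$, and define

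$$\hat g=\tilde g(0)+\frac1{\tilde\alpha(0)}\Big\{\frac1N\sum_{i=N+1}^{2N}\psi(X_i,Y_i)-\int\psi\tilde f\Big\}.$$

Given the first $N$ observations, the bias is at most $C_2\delta$ in absolute value. The variance is at most $N^{-1}\int\psi^2f\lesssim\delta^2$. Markov's inequality completes the proof. □

### 4.2 Comparison of vertical sections

For a function $F$ on $[1,2]$ put $[F]=\inf_{c\in\mathbb R}\int_1^2|F(v)-c|\,dv$.

**Lemma 4.3.** *(a) If $F(v)=p/v+\eta\log v$, then $|p|+|\eta|\lesssim[F]$.*

*(b) Let $F(v)=p/(v+k)-p'/v+\eta\log(1+k/v)$, with $k\ge0$. For $k$ in a bounded set,*

$$|p-p'|\lesssim[F]+|\eta|k.$$

*If $p,p'\ge0$, then $p'(k\wedge1)\lesssim[F]$ uniformly in $k\ge0$.*

**Proof.** In (b), $v^2(v+k)^2F'(v)=q_2v^2+q_1v+q_0$, where

$$q_2=p'-p-\eta k,\qquad q_1=2p'k-\eta k^2,\qquad q_0=p'k^2.$$

Integrate by parts against fixed smooth functions, compactly supported in $(1,2)$ and biorthogonal to $1,v,v^2$. This gives $|q_i|\lesssim(1+k)^2[F]$. The bound on $q_2$ proves the first assertion. The second follows from $q_1-kq_2=k(p+p')$ when $k\le1$, and from the bound on $q_0$ when $k\ge1$. Part (a) follows in the same way from $v^2F'(v)=\eta v-p$. □

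**Proof of Lemma 4.2.** Let $e(x)^2=\int u(x,y)^2t^{\alpha_0}dy$, the integral being over the section of $\Omega$ at $x$. Then $\int e^2\lesssim1/N$. For $\delta^{2/3}\le T\le t_1/3$, the mean of $|u(x,\cdot)|$ over any interval of length $T$ in this section, at depths at least $T$, is at most $e(x)T^{-(\alpha_0+1)/2}$.

*One section.* Let $\delta^{3/5}/\lambda\le H\le\delta^{1/2}$. By K2 and (4.4), the oscillation of $b(x,\cdot)$ over depths in $[H,2H]$ is

$$O(H+\lambda\delta^{5/4}/H)=O(H).$$

Lemma 4.3(a), with $t=Hv$, gives

$$|\Delta(x)|/H+|\eta(x)|\lesssim H+e(x)H^{-(\alpha_0+1)/2}.\tag{4.6}$$

*Two sections.* Let $|x-x'|\le w$, labelled so that $G=\tilde g(x)-\tilde g(x')\ge0$. Note that $G=o(1)$. For $\delta^{2/3}\le T\le t_1/3$, consider $u(x,y)-u(x',y)$ at the common heights $y=\tilde g(x')-Tv$, $1\le v\le2$. Apart from the difference of the values of $b$, a constant, and a term $O(w)$, it equals the function $F$ of Lemma 4.3(b) with

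$$p=\Delta(x)/T,\qquad p'=\Delta(x')/T,\qquad\eta=\eta(x),\qquad k=G/T.$$

By K2,

$$[F]\lesssim w+(T+G)^\beta+\frac{e(x)+e(x')}{T^{(\alpha_0+1)/2}}+\Lambda(T)\Big\{\zeta\log\Big(1+\frac GT\Big)+\frac\varepsilon T\Big\}.\tag{4.7}$$

**The case $s\ge1$.** Put $H=\delta^{1/2}$ and $w_j=2^{-j}H$ for $0\le j\le J$, where $J$ is the largest index with $w_J\ge\delta^\sigma$. Let $\Delta_j$ be the mean of $\Delta$ over $I_j=\{w_j/2<|x|\le w_j\}$, and let $e_j^2=\int_{I_j}e^2$.

Average (4.6) over $I_0$ and use $NH^{4+\alpha_0}\ge1$. This gives $|\Delta_0|\lesssim\delta$ and, by K1, $|\eta|\lesssim H$ on $[-H,H]$. Since $I_J$ is symmetric, K1 also gives $|\Delta(0)-\Delta_J|\lesssim w_J^s\lesssim\delta$.

Choose depths $T_j\in[H,t_1/3]$. For a pair of points from $I_j$ and $I_{j+1}$ we have $G\lesssim w_j\le T_j$. Hence Lemma 4.3(b), (4.4) and (4.7) yield

$$|\Delta_j-\Delta_{j+1}|\lesssim T_jw_j+T_j^{1+\beta}+(e_j+e_{j+1})(w_jT_j^{\alpha_0-1})^{-1/2}+\lambda\delta^{5/4}.$$

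The sets $I_j$ are disjoint. By the Cauchy–Schwarz inequality,

$$|\Delta(0)|\lesssim\delta+\sum_{j<J}(T_jw_j+T_j^{1+\beta})+\Big(\sum_{j<J}\frac1{Nw_jT_j^{\alpha_0-1}}\Big)^{1/2}.\tag{4.8}$$

If $s=2$, the sums are empty. Otherwise take $T_j=\max\{H,\min(T_j',T_j'')\}$, where

$$T_j'=\begin{cases}(Nw_j^3)^{-1/(\alpha_0+1)}&\text{if }\alpha_0\ne2,\\ \{N(J+1)\}^{-1/3}/w_j&\text{if }\alpha_0=2,\end{cases}\qquad T_j''=\frac{t_1}3(Nw_j)^{-1/(\alpha_0+1+2\beta)}.$$

We bound $T_jw_j$ by $(H+T_j')w_j$, and $T_j^{1+\beta}$ by $H^{1+\beta}+(T_j'')^{1+\beta}$. We bound $T_j^{1-\alpha_0}$ by the sum of the corresponding powers of $T_j'$ and $T_j''$. The terms in $H$ sum to $O(\delta)$, because $\beta>1$.

For $\alpha_0\ne2$, the terms in $T_j'$ contribute at most a constant times

$$\sum_j(w_j^{\alpha_0-2}/N)^{1/(\alpha_0+1)}.$$

This geometric sum is dominated by its term at $w_0=\delta^{1/2}$ if $\alpha_0>2$, and by its term at $w_J\asymp\delta^\sigma$ if $\alpha_0<2$. In either case it is $O(\delta)$, since $\delta\ge r_N'$. For $\alpha_0=2$ the contribution is $O\{(J+1)^{2/3}N^{-1/3}\}=O(\delta)$.

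The terms in $T_j''$ contribute at most a constant times

$$\sum_j(Nw_j)^{-1/\{2+(\alpha_0-1)/(1+\beta)\}},$$

which is $O(\delta)$ since $\delta\ge r_N''$. This proves the lemma for $s\ge1$.

**The case $s<1$.** Here $\beta=\infty$. We treat $\mathcal F$ first, and put $\theta=\min(\theta_*,3/5)$. Then

$$\max\{(4+\alpha_0)\theta,\ \Phi(\theta),\ 2+\sigma,\ 2+\alpha_0/2\}\le\kappa.\tag{4.9}$$

Only the bound on $\Phi(\theta)$ when $\theta_*>3/5$ needs comment. In that case $\chi>A/2$ and $\alpha_0<5$, so that $2\alpha_0+\nu\le5+3\chi$. Therefore

$$\Phi(3/5)=2+(2\alpha_0+\nu+2\chi)/5\le3+\chi\le2+\sigma.$$

Since $\kappa'>\kappa$, we can make $N\delta^\kappa$ exceed any fixed power of $\lambda$ by taking $\gamma$ small. Bounded powers of $\lambda$ may thus be ignored when we check that $N$ is large enough.

Put

$$H=\delta^\theta/\lambda,\qquad h=H/\lambda,\qquad G_*=\delta^{1-\theta}.$$

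Some $x_2\in[-h,h]$ has $e(x_2)^2\lesssim1/(Nh)$, and $NhH^{\alpha_0+3}\ge1$ by (4.9). By (4.6), $|\Delta(x_2)|\lesssim H^2=o(\delta)$, and $|\eta|\lesssim H$ on $[-h,h]$.

Suppose that $|\Delta(0)|>\delta$. By symmetry we may take $\Delta(0)>\delta$. By continuity there is an interval $I$ between 0 and $x_2$ on which $\delta/2\le\Delta\le\delta$, with the values $\delta/2$ and $\delta$ taken at its ends. We derive a contradiction.

For $x,x'\in I$ with $|x-x'|\le w$, and for $\delta^{2/3}\le T\le\lambda^{-2}$, define

$$E(T)=w+\{e(x)+e(x')\}T^{-(\alpha_0+1)/2}+\Lambda(T)\varepsilon/T.$$

Since $\Delta\ge\delta/2$ on $I$, Lemma 4.3(b) gives $\delta(G\wedge T)/T^2\lesssim[F]$. By (4.4),

$$\Lambda(T)\zeta\log(1+G/T)\lesssim\frac{\log^2N}{\lambda}\cdot\frac{\delta(G\wedge T)}{T^2}.$$

This term of (4.7) can therefore be absorbed into the left-hand side, and $[F]\lesssim E(T)$. We obtain

$$\delta(G\wedge T)\lesssim T^2E(T),\tag{4.10}$$

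$$|\Delta(x)-\Delta(x')|\lesssim TE(T)+\min(\delta,HG).\tag{4.11}$$

For $G\le T$, (4.11) follows from the first assertion of Lemma 4.3(b) and the trivial bound $\delta$. For $G>T$ it follows from (4.10).

We claim that for every interval $I'\subset I$ of length $w\ge(\delta/\lambda)^\sigma$,

$$\frac1{w^2}\int_{I'}\!\int_{I'}|\Delta(x)-\Delta(x')|\,dx\,dx'\lesssim\delta/\lambda.\tag{4.12}$$

Note that $w\le h$, and that the mean of $E(T)$ over $I'\times I'$ is at most a constant times

$$w+(NwT^{\alpha_0+1})^{-1/2}+\Lambda(T)\varepsilon/T.\tag{4.13}$$

*The first term of (4.11).* Take $T=\min\{\lambda^{-2},\delta/(\lambda w)\}$. Then $Tw\le\delta/\lambda$, and $\Lambda(T)\varepsilon\lesssim\delta/\lambda$ by (4.4). The middle term of (4.13) contributes at most $\delta/\lambda$ provided that

$$N\delta^2wT^{\alpha_0-1}\ge\lambda^2.$$

This follows from (4.9), because for $\delta^\sigma\le w\le\delta^{1/2}$

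$$\delta^2w\min(1,\delta/w)^{\alpha_0-1}\ge\min(\delta^{2+\sigma},\delta^{2+\alpha_0/2}).$$

*The second term of (4.11).* If $w\le G_*^\sigma$, then $HG\lesssim Hw^s\le\delta/\lambda$. Otherwise we use (4.10) at the depth

$$T=\begin{cases}\lambda G_*&\text{if }\alpha_0\le3,\\ \min\{\lambda^{-2},\ \lambda G_*(h/w)^{1/2}\}&\text{if }\alpha_0>3.\end{cases}$$

Since $T\ge\lambda G_*=\delta/H$,

$$\min(\delta,HG)\le H(G\wedge T)\lesssim T^2E(T)/(\lambda G_*).$$

The first term of (4.13) contributes at most $\lambda G_*h=\delta/\lambda$. By (4.4) and $G_*\ge\delta^{1/2}$, the third contributes $O(\delta\lambda^{-3/2}\log N)$. The middle term contributes at most $\delta/\lambda$ provided that

$$N\delta^2G_*^2wT^{\alpha_0-3}\ge1.\tag{4.14}$$

If $T<\lambda^{-2}$, then up to bounded powers of $\lambda$ the coefficient of $N$ in (4.14) is at least

$$\delta^2G_*^{\alpha_0-1}\delta^{\theta\nu}w^{1-\nu}\ge\delta^{\Phi(\theta)}.$$

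If $T=\lambda^{-2}$, then $G_*^\sigma<w\le\lambda^6G_*^2h<G_*^2$, which forces $\sigma>2$. Up to bounded powers of $\lambda$, the coefficient is then at least

$$\delta^2G_*^{2+\sigma}\ge\delta^{3+\sigma/2}\ge\delta^{2+\sigma}.$$

In both cases (4.14) follows from (4.9). This proves (4.12).

We finish by chaining, in the manner of Garsia, Rodemich and Rumsey (1970). Halve $I$ repeatedly towards one of its ends, until the length falls below $(\delta/\lambda)^\sigma$. This takes $O(\log N)$ steps. By (4.12), each step changes the mean of $\Delta$ by $O(\delta/\lambda)$. By K1, the last mean is within $O(\delta/\lambda)$ of the value at that end. Doing this for both ends gives

$$\delta/2\lesssim(\delta/\lambda)\log N,$$

which is false for large $N$.

For $\mathcal F^\circ$, take $\theta=1/2$ and replace $\kappa$ by $\kappa^\circ$. Since $\eta=0$, the second term of (4.11) is absent. The bound on $\Phi(\theta)$ was used only for that term, so the rest of the argument is unchanged. □

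### 4.3 Iteration

**Proof of the upper bounds in Theorems 3.1 and 3.2.** We start from strip maxima. Divide $[-1,1]$ into strips of width about $n^{-1/2}$. Let $\bar g_0$ be, on each strip, the largest $Y_i$ in that strip among the first $\lfloor n/4\rfloor$ observations. If $q>0$ is small, then with probability tending to one every strip contains an observation within $n^{-2q}$ of the boundary. Hence $\sup|\bar g_0-g|\le n^{-q}/2$ with probability tending to one.

Define $N_K=\lfloor n/4\rfloor$ and $N_{k-1}=\lceil N_k^{1-\gamma/2}\rceil$. Here $K$ is a constant so large that $\varepsilon_{N_1}\ge n^{-q}$. These choices give $\delta_{N_k}=o(\varepsilon_{N_{k+1}})$. Put $\xi_k=\sum_{j>k}\zeta_{N_j}$, which is $O(n^{-c})$ for some $c>0$.

Let $1\le k<K$, and suppose that $|\bar g_{k-1}-g|\le\varepsilon_{N_k}$ on $[-\xi_{k-1},\xi_{k-1}]$. Take $\lceil\log^2n\rceil$ fresh blocks of $2N_k$ observations, and a grid of mesh about $n^{-(\sigma\vee1)}$ in $[-\xi_k,\xi_k]$. At each grid point apply Proposition 4.1 to every block, with $\bar g=\bar g_{k-1}$, and take the median of the results. Let $\bar g_k$ be the piecewise constant extension.

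Fix $M$ so that the bound in Proposition 4.1 is below $1/4$. By Hoeffding's inequality, each median is within $M\delta_{N_k}$ of the truth, except with probability at most $\exp\{-(\log n)^2/8\}$. The grid has polynomially many points. So, with probability tending to one,

$$|\bar g_k-g|\lesssim\delta_{N_k}=o(\varepsilon_{N_{k+1}})\quad\text{on }[-\xi_k,\xi_k].$$

At the last stage, apply Proposition 4.1 once, at $x_1=0$, with $\bar g=\bar g_{K-1}$ and $2N_K$ fresh observations. In total $3n/4+o(n)$ observations are used, and $\delta_{N_K}\asymp\delta_n$. This gives the asserted upper rates.

To ensure measurability, round each $\bar g_k$ to a multiple of $1/n$ in $[-L-1,L+1]$, using the value 0 on empty strips. This affects none of the bounds. The choices of $\tilde f$ and $\psi$ then depend on the data only through variables that take finitely many values. □
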